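# The range of optimal decisions in robust Bayesian decision theory is not computable in general, even in the limit

Claude

*Autonomous unpublished manuscript*

**Keywords:** Global robustness; Class of utility functions; Optimal decisions; Nondominated set; Computability

**Abstract.** We study the range of the optimal decisions when the utility function runs through a class with constraints on values and shape. For the continuous unimodal class of Abraham's dam example, we prove that no algorithm, deterministic or Monte Carlo, converges to this range for all piecewise polynomial predictive densities with rational data. Failure already occurs among the mixtures of two fixed, specially constructed densities. Under a sufficiently large bound on the slopes, convergence is possible, but reaching a prescribed accuracy is as hard as the halting problem. For a suitable class, it is undecidable whether the range is almost a point or almost the whole decision set. By contrast, without a slope bound, the nondominated set can be computed exactly.

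## 1. Introduction

A decision maker is seldom able to write down a utility function. Questions about lotteries give bounds on a few of its values, and the context gives its shape. Global Bayesian robustness [1,2] therefore works with a class $\mathcal U$ of utility functions and asks how far the optimal decision moves within it.

**Example 1** (from [3]). A dam of height $d\in[0,1]$ is to be built. The next peak water level $Y\in[0,1]$ has predictive distribution $\mu$, and the utility of the outcome is $u(d-Y)$. The function $u$ is continuous and unimodal, and its values are bounded at six points.

In such a problem the expected utility is
$$u^\mu(d)=\int_0^1u(d-y)\,\mu(dy),\qquad d\in[0,1].$$
Let $M(u)$ be the set of its maximizers, called optimal decisions or Bayes actions. The quantities to be computed are
$$d^-_{\mathcal U}=\inf_{u\in\mathcal U}\min M(u),\qquad d^+_{\mathcal U}=\sup_{u\in\mathcal U}\max M(u).\tag{1.1}$$

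Several special cases are understood. With finitely many decisions and a polyhedral class, linear programming identifies the Bayes actions [4,5]. Classes defined by bounds on derivatives are treated in [6], and convex losses in [7]. Abraham [3] took up the classes that elicitation actually produces, with constraints on both values and shape. He proposed a discretization of $u$ followed by simulated annealing, and proved that the discretization recovers every optimal decision that is unique for its utility function. Convergence to (1.1) in general was left open.

We show that neither this method nor any other converges in general. This holds for the class of Example 1, with the numerical bounds of [3]. The data are finitely many rational numbers, and only one of them varies: a posterior probability equal to $1/m$.

Noncomputability is known for the maximizers of a computable function [8] and for conditional distributions [9]. There, the input is a general computable object, which can contain an infinite computation. Here the input is piecewise polynomial, and the computation is forced on the unknown utility function by the requirement that a low decision be optimal. Nearer in technique are the results on iterated linear inequalities surveyed in [10], and the undecidability of reachability for linear systems with nonconvex control sets [11].

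We borrow three ideas: the simulation of machines by piecewise linear maps [12,13], the enforcement of complementarity by a linear program [14], and Fuller's chattering trajectories [15]. We make no priority claim for the discrete-time lemmas of Section 5.1. The main work is to fit an infinite computation into a bounded interval, and then into the single convolution $u^\mu$.

Section 2 describes the class and the data. Section 3 states the main theorem. Section 4 deals with bounded slopes, the length of the range and the nondominated set. Auxiliary results and the longer proofs are in Section 5, and Section 6 discusses the scope of the results.

## 2. The class of utility functions and the data

A *table* consists of rational points $-1=r_1<\dots<r_K=1$, one of which is $0$, and rational intervals $[a_k,b_k]$. A *rational spline* is a piecewise polynomial function with finitely many pieces, rational knots and rational coefficients. Fix an arbitrary integer $s\ge1$. We assume the following.

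**(H₁)** $\mathcal U$ is the set of continuous functions $u:[-1,1]\to\mathbb R$ that are nondecreasing on $[-1,0]$, nonincreasing on $[0,1]$ and satisfy $a_k\le u(r_k)\le b_k$ for all $k$. It is nonempty.

**(H₂)** $\mu$ has a density which is a rational spline of class $C^s$ on $[0,1]$.

Densities are extended by zero outside $[0,1]$. If $\Phi$ is the distribution function of $\mu$, Fubini's theorem gives
$$u^\mu(d)=u(-1)+\int_{-1}^1\Phi(d-r)\,du(r).\tag{2.1}$$

**Example 1 (Cont.).** The bounds used in [3] are the following.

**Table 1.** Bounds on the utility in Example 1.

| $r_k$ | −1 | −0.5 | −0.25 | 0 | 0.5 | 1 |
|---|---|---|---|---|---|---|
| $a_k$ | 0 | 0.1 | 0.6 | 1 | 0.6 | 0.4 |
| $b_k$ | 0 | 0.3 | 0.9 | 1 | 0.8 | 0.6 |

Given two densities $\phi_0,\phi_1$ and an integer $m\ge1$, let $\mu_m$ have density
$$(1-\omega)\phi_0+\omega\phi_1,\qquad \omega=1/m.\tag{2.2}$$
This is the predictive distribution when the parameter takes two values and the second has posterior probability $1/m$.

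Let $W_1,W_2,\dots$ be a standard list of the computably enumerable sets, so that $W_m$ is the set of integers printed by the $m$th program. We use three classical facts.

**(F₁)** The set $\{m:W_m=\emptyset\}$ is $\Pi^0_1$-complete. In particular, it is equivalent to the halting problem and is not computably enumerable [16].

**(F₂)** The set $\{m:W_m\text{ is infinite}\}$ is $\Pi^0_2$-complete. By the limit lemma, its indicator is not of the form $\lim_n g(m,n)$ with $g$ computable and $\{0,1\}$-valued [16].

**(F₃)** Quantifiers over real variables can be eliminated effectively from formulas built from polynomial inequalities with rational coefficients [17].

By (F₃), $M(u)$ can be computed exactly for any single rational spline $u$. So can the discretized version of (1.1), in which $u$ is piecewise linear on a grid of mesh $1/j$.

## 3. Approximation methods

**Theorem 2.** *Let $\mathcal U$ be defined by (H₁) and Table 1. There are two densities $\phi_0,\phi_1$ satisfying (H₂) such that, for every $m\ge1$ and $\mu=\mu_m$,*
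$$d^-_{\mathcal U}\le0.01\ \text{ if $W_m$ is infinite},\qquad d^-_{\mathcal U}\ge0.1\ \text{ otherwise}.$$

An *approximation method* is an algorithm which takes $m$ and $n$, may toss fair coins, stops almost surely, and returns a rational number $Z_{m,n}$. Its running time is unrestricted, and it need not supply an error bound.

**Corollary 3.** *In the setting of Theorem 2, no approximation method satisfies*
$$\liminf_{n\to\infty}\Pr\big(|Z_{m,n}-d^-_{\mathcal U}|\le0.04\big)>1/2\qquad\text{for every }m.$$

**Proof.** Suppose that one does. Run it on all finite sequences of tosses until the terminated runs have total probability above $1-1/n$. This computes $\Pr(Z_{m,n}\le0.05)$ to within $1/n$. Let $g(m,n)=1$ if the computed value exceeds $1/2$, and $g(m,n)=0$ otherwise. By Theorem 2, $g(m,n)$ tends to $1$ if $W_m$ is infinite and to $0$ otherwise. This contradicts (F₂). □

**Example 1 (Cont.).** The exact solutions of the discretized problems form an approximation method. They therefore fail to converge to $d^-_{\mathcal U}$ for some $m$, and no computable change of grid, basis, proposal distribution or cooling schedule removes the failure for all $m$.

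It was suggested in [3] that optimal decisions can usually be approximated by unique ones. For our densities, whenever $d\le0.1$ is optimal for some $u$, so is $d+0.12$. Thus such an approximation can fail for Table 1 itself.

## 4. Bounded slopes and other measures of robustness

In [3] it is recommended to discard utility functions with very steep slopes. Let $\mathcal U_B$ be the set of $B$-Lipschitz members of $\mathcal U$. This class is compact for the uniform norm.

**Theorem 4.** *Let $\mathcal U$ be defined by (H₁) and Table 1. There are a number $B_0$ and two densities $\phi_0,\phi_1$ satisfying (H₂) such that, for all $B\ge B_0$, $m\ge1$ and $\mu=\mu_m$,*
$$d^-_{\mathcal U_B}\le0.01\ \text{ if $W_m$ is empty},\qquad d^-_{\mathcal U_B}\ge0.1\ \text{ otherwise}.$$

The utility functions constructed for Theorems 2 and 4 have a unique mode. Both theorems therefore remain true if this is added to (H₁).

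By (F₁), no algorithm returns $d^-_{\mathcal U_B}$ to within $0.04$ for every $m$. Nor can an algorithm always produce upper bounds converging to it, since waiting for a bound below $0.1$ would enumerate $\{m:W_m=\emptyset\}$. This excludes every search which reports the lowest optimal decision of the utility functions it has visited. Convergence from the other side is possible.

**Proposition 5.** *Under (H₁) and (H₂), let $B$ be rational and $\mathcal U_B$ nonempty. From the data one can compute a nondecreasing sequence of rationals converging to $d^-_{\mathcal U_B}$.*

The limit of such a sequence can be computed with an oracle for the halting problem. Hence, with a slope bound, the general problem of computing $d^-_{\mathcal U_B}$ to a prescribed accuracy is equivalent to the halting problem.

In practice one may only want to know whether the range is small or large. This is no easier.

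**Theorem 6.** *For every $\varepsilon>0$ there is a table with six points for which Theorems 2 and 4 hold, with suitable densities and $B_0$, when the two alternatives $d^-\le0.01$ and $d^-\ge0.1$ are replaced by*
$$d^+-d^-\ge1-\varepsilon\qquad\text{and}\qquad d^+-d^-\le\varepsilon.$$

Say that $t$ *dominates* $d$ if $u^\mu(t)\ge u^\mu(d)$ for all $u\in\mathcal U$, with strict inequality for some $u$. The set of nondominated decisions is the usual alternative to the set of Bayes actions, and the two are closely related for convex losses [7]. For unimodal classes their computational status is very different.

**Proposition 7.** *Under (H₁) and (H₂), the nondominated set for $\mathcal U$ is a finite union of intervals, possibly reduced to points, with algebraic endpoints. It can be computed exactly from the data.*

## 5. Auxiliary results and proofs

We first describe the run of a machine by linear inequalities. We then place the whole run in $[0,1]$, with the help of a clock that ticks infinitely often. Finally, we merge all the constraints into one convolution inequality.

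Throughout, $\omega=1/m$. Constants do not depend on $m$. Inequalities and positive parts of vectors are taken coordinatewise, $\mathbf 1$ is the vector of ones, and $e_i$ is the $i$th basis vector.

### 5.1. Linear inequalities in discrete time

**Lemma 8.** *There is an integer matrix $A_0$ such that, for every $m$, the sequence $x_0=e_1+\omega e_2$, $x_{n+1}=(A_0x_n)_+$ satisfies $\#\{n:x_{n,3}>0\}=\#W_m$.*

**Proof.** A counter machine has finitely many states and finitely many nonnegative integer counters. In state $q$ it either increments a counter and moves to a given state, or tests a counter $c_{i(q)}$. A test leads to one state if the counter is zero; otherwise it decrements the counter and leads to another state.

Such machines simulate Turing machines [12]. So there is one which, started with $m$ in its first counter and zero in the others, runs forever and visits a special state exactly once for each element of $W_m$.

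Represent a configuration by the counters and the indicators $1_q$ of the current state. For a testing state, $\zeta_q=(1_q-c_{i(q)})_+$ indicates that the state is $q$ and the counter is zero, while $1_q-\zeta_q$ indicates the other branch. The next configuration is therefore an integer linear function of the present one and the $\zeta_q$, and it is nonnegative.

Give $x$ two blocks. Let $A_0$ send a configuration in the first block to its copy, together with the numbers $1_q-c_{i(q)}$, in the second. Let it send the second block to the next configuration in the first. The first block then holds the $k$th configuration at time $2k$ and vanishes at odd times. Let coordinates $1,2,3$ be the first counter, the initial state and the special state, and divide the orbit by $m$. □

Fix a rational $\eta\in(0,1/4]$. Let $A$ be a positive rational multiple of $A_0$ with $\sum_{i,j}|A_{ij}|\le\eta$. Lemma 8 also holds for $A$, by homogeneity. Consider sequences $v_n=(g_n,x_n,y_n,R_n,T_n)$ such that
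$$g_0=1,\qquad x_0=e_1+\omega e_2,\qquad R_0=y_0^\top A(e_1+\omega e_2),\tag{5.1}$$
and, for all $n\ge0$,
$$\begin{gathered}
g_{n+1}=\eta g_n,\qquad x_{n+1}\ge0,\qquad x_{n+1}\ge Ax_n,\qquad R_{n+1}=R_n-\mathbf 1^\top x_{n+1}\ge0,\\
0\le y_n\le2g_n\mathbf 1,\qquad y_n\le g_n\mathbf 1+\eta^{-1}A^\top y_{n+1},\\
T_n=T_{n+1}+x_{n,3},\qquad 0\le T_n\le4g_n.
\end{gathered}\tag{5.2}$$
We abbreviate (5.2) as $M_0v_n+M_1v_{n+1}\le0$, with fixed rational matrices $M_0,M_1$.

**Lemma 9.** *Conditions (5.1)–(5.2) have a solution with $\|v_n\|_\infty\le4\eta^n$. In every solution, $T_0=0$ if and only if $W_m$ is empty, and all the $T_n$ are positive if and only if $W_m$ is infinite.*

**Proof.** If $(x_n)$ is summable and $(\lambda_n)$ is bounded, then
$$\sum_{n\ge1}\mathbf 1^\top x_n-\lambda_0^\top Ax_0=\sum_{n\ge0}(\mathbf 1+A^\top\lambda_{n+1}-\lambda_n)^\top x_{n+1}+\sum_{n\ge0}\lambda_n^\top(x_{n+1}-Ax_n).\tag{5.3}$$

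Take a solution and put $\lambda_n=y_n/g_n$. Since $R_n\ge0$, the sequence $(x_n)$ is summable and the left side of (5.3) is nonpositive. All terms on the right are nonnegative, so all vanish.

If $x_{n+1,i}>0$, it follows that $\lambda_{n,i}=1+(A^\top\lambda_{n+1})_i\ge1/2$, and then that $x_{n+1,i}=(Ax_n)_i$. If $x_{n+1,i}=0$, then $(Ax_n)_i\le0$. Thus $x_{n+1}=(Ax_n)_+$. Since $T_n\to0$, we also have $T_n=\sum_{k\ge n}x_{k,3}$, and Lemma 8 gives the last two assertions.

For existence, let $x_{n+1}=(Ax_n)_+$, so that $\|x_n\|_1\le2\eta^n$. Let $D_n$ be the diagonal matrix indicating the positive coordinates of $x_{n+1}$. The map
$$(\lambda_n)\mapsto\big(D_n(\mathbf 1+A^\top\lambda_{n+1})\big)$$
is a contraction, for the supremum norm, of the set of sequences with coordinates in $[0,2]$. At its fixed point, the right side of (5.3) is zero. The choices $g_n=\eta^n$, $y_n=\eta^n\lambda_n$, $R_n=\sum_{k>n}\mathbf 1^\top x_k$ and $T_n=\sum_{k\ge n}x_{k,3}$ then satisfy all the requirements. □

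### 5.2. Linear inequalities on a bounded interval

We first construct the clock, a self-similar trajectory of Fuller's type [15]. By the intermediate value theorem, there is $z\in(0,1/2)$ with
$$\frac12-\frac{2z}{1+z^2}+\frac{z^2}{1+z^4}=0.$$
Let $w=(-1)^n$ on $(z^{2n+2},z^{2n})$ for $n\in\mathbb Z$, and $w=0$ on $(-\infty,0]$. Put $P(t)=\int_0^t(t-x)w(x)\,dx$. Then $P(z^2t)=-z^4P(t)$, and summing two geometric series gives
$$P(t)=\frac{t^2}2-\frac{2z^2t}{1+z^2}+\frac{z^4}{1+z^4},\qquad z^2\le t\le1.$$
Hence $P(z)=0$ and $P'(z)=z(1-z)^2/(1+z^2)>z/5$. By convexity, $P>0$ on $(z,1]$. Since $P(z^2)=-z^4P(1)<0$, also $P<0$ on $[z^2,z)$. By scaling, $\operatorname{sgn}P(t)=w(zt)$ almost everywhere. With $Q(t)=z^{-2}P(zt)$, we obtain
$$Q''=\operatorname{sgn}P,\qquad P''=-\operatorname{sgn}Q\quad\text{a.e.},\tag{5.4}$$
together with $Q(1)=0$ and $Q'(1)>1/5$.

Now replace $P(t)$ by $(1-\tau)^2P((t-\tau)/(1-\tau))$, and likewise for $Q$, choosing $\tau\in(0,1)$ so that $Q'(1)=1/5$. Equations (5.4) still hold, $Q(1)=0$, and both functions vanish on $[0,\tau]$. Put $t_n=\tau+(1-\tau)z^n$ and $J_n=(t_{n+1},t_n)$. The zeros of $P$ in $(\tau,1]$ are the $t_n$ with $n$ odd, and they are simple. The signs are as follows.

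| | $J_{4k}$ | $J_{4k+1}$ | $J_{4k+2}$ | $J_{4k+3}$ |
|---|---|---|---|---|
| $P''$ | $+1$ | $+1$ | $-1$ | $-1$ |
| $P$ | $>0$ | $<0$ | $<0$ | $>0$ |

**Lemma 10.** *Let $p,q$ be functions on $[0,1]$ with Lipschitz derivatives and $p(0)=p'(0)=q(0)=q'(0)=0$. Let $\bar p,\bar q$ be continuous. The conditions*
$$\begin{gathered}|p''|\le1,\quad|q''|\le1,\quad|p|\le\bar p,\quad|q|\le\bar q,\\ q(1)=0,\quad q'(1)=\tfrac15,\quad\int_0^1(\bar p+\bar q)\le\tfrac15\,p(1)\end{gathered}\tag{5.5}$$
*hold for $(p,q,\bar p,\bar q)=(P,Q,|P|,|Q|)$, and they imply $p=P$ and $\bar p=|P|$.*

**Proof.** For $f\in\{p,P\}$ and $g\in\{q,Q\}$, integration by parts gives $f(1)/5=\int_0^1(fg''-gf'')$. For $(P,Q)$, this reads $P(1)/5=\int(|P|+|Q|)$ by (5.4), which proves the first claim.

For $(P,q)$ it gives $P(1)/5\le\int(|P|+|q|)$, so $\int|Q|\le\int|q|$. For $(p,Q)$ it gives
$$\frac{p(1)}5=\int(pQ''-Qp'')\le\int(|p|+|Q|)\le\int(|p|+|q|)\le\int(\bar p+\bar q)\le\frac{p(1)}5.$$
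Equality holds throughout. Therefore $\bar p=|p|$, $p=0$ on $[0,\tau]$, and $p''=-\operatorname{sgn}Q=P''$ almost everywhere on $(\tau,1)$. □

A *linear system* is a finite list of conditions on a continuous function $f:[0,1]\to\mathbb R^k$ of bounded variation with $f(0)=0$. Each condition has one of the two forms
$$t\mapsto a^\top f(t)+\int_0^t(b^\top f+c)\ \text{ is nondecreasing},\qquad\text{or}\qquad a^\top f(1)+c\ge0,\tag{5.6}$$
where $a,b,c$ are rational affine functions of $\omega$.

A pair of opposite conditions can state that one coordinate is the derivative of another. Linear inequalities between coordinates and their derivatives are of the first form. In particular, (5.5) is a linear system in $p,p',q,q',\bar p,\bar q$ and $\int_0^t(\bar p+\bar q)$.

**Lemma 11.** *There are linear systems $\Sigma$ and $\Sigma'$ with the following properties.*

1. *$\Sigma$ has a solution if and only if $W_m$ is infinite. It then has one whose total variation is bounded independently of $m$.*
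2. *$\Sigma'$ has a solution if and only if $W_m$ is empty. It then has one whose Lipschitz constant is bounded independently of $m$.*

**Proof.** Take $\eta\le z^4$ in Section 5.1. To the unknowns of (5.5), add two functions $X,\tilde X$ with values in the space of the $v_n$. Write $X_T$ for the last coordinate of $X$. Both systems contain (5.5), the conditions (5.1) on $X(1)$, and, coordinatewise and almost everywhere,
$$|X'|\le C(1-p''),\qquad|\tilde X'|\le C(1+p''),\tag{5.7}$$
$$M_0X+M_1\tilde X\le C(1-p''+\bar p+p),\qquad M_0\tilde X+M_1X\le C(1+p''+\bar p-p).\tag{5.8}$$
The integer $C$ is chosen below. The system $\Sigma'$ also contains the condition $X_T(1)=0$. The system $\Sigma$ instead has two more coordinates, a function $Z$ and its derivative, subject to
$$|Z-\bar p|\le X_T.\tag{5.9}$$
Since all coordinates are continuous, $Z$ is of class $C^1$.

*Necessity.* Take a solution. By Lemma 10, $p=P$ and $\bar p=|P|$. By (5.7), $X$ has a constant value $v_{2k}$ on $[t_{4k+2},t_{4k}]$, and $\tilde X$ has a constant value $v_{2k+1}$ on $[t_{4k+4},t_{4k+2}]$.

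The right sides of (5.8) vanish on $J_{4k+1}$ and $J_{4k+3}$ respectively. Passing to the left endpoints of these intervals gives $M_0v_n+M_1v_{n+1}\le0$ for $n=2k$ and $n=2k+1$. Since $v_0=X(1)$, Lemma 9 applies.

For $\Sigma'$ we have $T_0=0$, so $W_m$ is empty. For $\Sigma$, suppose that $W_m$ is finite. Then $T_{2k}=0$ for some $k$, and (5.9) gives $Z=|P|$ on $[t_{4k+2},t_{4k}]$. This is impossible, because $|P|$ has a corner at $t_{4k+1}$.

*Sufficiency.* Take the solutions supplied by Lemmas 9 and 10, and put $v_{-1}=v_1$. As $t$ decreases from $1$, let $\tilde X$ move linearly from $v_{2k-1}$ to $v_{2k+1}$ on the middle third of $J_{4k}$. Let $X$ move linearly from $v_{2k}$ to $v_{2k+2}$ on the middle third of $J_{4k+2}$. Keep both constant between these moves, and equal to zero on $[0,\tau]$.

On $[t_{4k+4},t_{4k}]$ both functions are $O(z^{8k})$ and their derivatives are $O(z^{4k})$. They are therefore uniformly Lipschitz, and (5.7) holds for large $C$.

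Consider the first inequality of (5.8). On $J_{4k+1}$ and the left third of $J_{4k}$, its left side is $M_0v_{2k}+M_1v_{2k+1}\le0$. On the rest of $J_{4k}$, its right side is $2C|P|$, and $|P|$ is at least a positive constant times $z^{8k}$ by self-similarity. On $J_{4k+2}\cup J_{4k+3}$, its right side is at least $2C$. So it holds for large $C$. The second inequality follows in the same way, with the indices of the intervals shifted by two. If $W_m$ is empty, we have solved $\Sigma'$.

If $W_m$ is infinite, $X_T$ is continuous and positive on $(\tau,1]$. The distributional second derivative of $|P|$ consists of a function bounded by $1$ and of atoms of mass $2|P'(t_n)|\le2z^n$ at the $t_n$ with $n$ odd. Spread each atom uniformly over a short interval centered at $t_n$, these intervals being disjoint, and integrate twice to obtain $Z$.

Then $Z'$ is continuous, with total variation bounded independently of $m$. Outside the short intervals, $Z=|P|$. Inside each of them, the difference is at most the mass of the atom times the length of the interval. Thus (5.9) holds if the intervals are short enough. □

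### 5.3. A single convolution inequality

Write $K*\nu(t)=\int K(t-r)\,\nu(dr)$, and let $|\nu|$ denote the mass of a positive measure.

**Lemma 12.** *Let $\delta>0$ be rational, and consider either $\Sigma$ or $\Sigma'$. There are a finite union $S\subset[0,\delta]$ of closed intervals with rational endpoints, and a rational spline $K$ of class $C^{s+1}$, affine in $\omega$ and equal to $-1$ outside $[0,\delta]$, such that the system has a solution if and only if*
$$K*\nu\le0\text{ on }\mathbb R\quad\text{for some atomless probability measure $\nu$ on }S.\tag{5.10}$$
*For $\Sigma'$, the measure $\nu$ can then be chosen with a density bounded independently of $m$.*

**Proof.** *Step 1: convolution equations.* Given a solution $f$, list the following continuous nondecreasing functions $V_j$ on $[0,1]$, all vanishing at $0$:

- $V_1(t)=V_2(t)=t$;
- the two parts of the Jordan decomposition of each coordinate of $f$;
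- the function appearing in each condition of the first form (5.6);
- the function $t\,(a^\top f(1)+c)$ for each condition of the second form.

Put $\nu_j=dV_j$. Differentiate the definitions in the last two groups, writing $cV_1(1)$ in place of $c$. This gives homogeneous equations
$$\sum_j\big\{a_{ij}\,\nu_j(dt)+b_{ij}V_j(t)\,dt+c_{ij}V_j(1)\,dt\big\}=0\quad\text{on }[0,1],\tag{5.11}$$
with coefficients rational and affine in $\omega$. Conversely, atomless finite positive measures on $[0,1]$ which satisfy (5.11), with $\nu_1\ne0$, yield a solution of the system after division by $V_1(1)$.

On $[0,1]$ we have $V_j=1_{[0,1]}*\nu_j$ and $V_j(1)=1_{[-1,1]}*\nu_j$. With $\delta_0$ the unit mass at $0$, equation (5.11) therefore says that
$$\sum_j\big(a_{ij}\delta_0+b_{ij}1_{[0,1]}+c_{ij}1_{[-1,1]}\big)*\nu_j$$
is the difference of two atomless positive measures on $[-1,0]\cup[1,2]$. Add these measures to the unknowns. We obtain equations $\sum_{j=1}^N\kappa_{ij}*\nu_j=0$ on the whole line, where each $\nu_j$ is carried by a prescribed set $S_j\subset[-1,2]$.

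Call a family $(\nu_j)$ *standard* if it comes from a solution with the bounds of Lemma 11. Standard families have $|\nu_1|=|\nu_2|=1$ and uniformly bounded total mass. For $\Sigma'$, they have uniformly bounded densities.

*Step 2: inequalities with smooth kernels.* Let $\beta\ge0$ be a rational spline of class $C^{s+1}$, supported in $[-1,1]$, with integral $1$. Convolution with $\beta$ is injective on compactly supported signed measures, since their Fourier transforms are entire. Each equation of Step 1 is thus equivalent to two inequalities, with kernels $\pm\beta*\kappa_{ij}$.

Add one more inequality:
$$\sum_{j\ne1}\beta*\nu_j-C'\,\beta*1_{[-4,4]}*\nu_1\le0.$$
The sum vanishes outside $[-2,3]$, and on that interval $\beta*1_{[-4,4]}*\nu_1=|\nu_1|$. So standard families satisfy the inequality when the integer $C'$ is large. If $\nu_1=0$, it forces every $\nu_j$ to vanish.

The system is therefore solvable if and only if some nonzero family of atomless finite positive measures on the $S_j$ satisfies finitely many inequalities
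$$\sum_{j=1}^Nk_{ij}*\nu_j\le0,\qquad i=1,\dots,I.\tag{5.12}$$
The $k_{ij}$ are rational splines of class $C^{s+1}$, affine in $\omega$ and supported in $[-5,5]$.

*Step 3: one kernel.* Let $\chi$ be a rational spline of class $C^{s+1}$ with $0\le\chi\le1$, equal to $1$ on $[-8,8]$ and to $0$ outside $[-9,9]$. Put $\alpha_j=30\cdot2^j$ and $\gamma_i=30\cdot2^{N+1}i$. For a small rational $c>0$, set
$$S=\bigcup_j(\alpha_j+S_j),\qquad K(t)=-1+\sum_{i,j}(\chi+ck_{ij})(t-\gamma_i+\alpha_j).$$
A measure $\nu$ on $S$ is the same thing as a family $(\nu_j)$, and
$$K*\nu(t)=-|\nu|+\sum_{i,j,l}\big((\chi+ck_{ij})*\nu_l\big)(t-\gamma_i+\alpha_j-\alpha_l).$$

The term $(i,j,l)$ vanishes at distance more than $11$ from its center $\gamma_i-\alpha_j+\alpha_l$, which is a multiple of $30$. The center determines $i$, and a nonzero difference $2^l-2^j$ determines $(j,l)$. So the only terms sharing a center are those with the same $i$ and with $j=l$. For $|t|\le15$, this gives
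$$K*\nu(\gamma_i+t)=c\sum_jk_{ij}*\nu_j(t)-\sum_j(1-\chi)*\nu_j(t).$$
The first sum vanishes outside $[-6,7]$. The second is nonnegative and vanishes on $[-6,7]$. Hence (5.12) holds if and only if $K*\nu\le0$ on all the intervals $[\gamma_i-15,\gamma_i+15]$.

At any other point, at most one term $(i,j,l)$ is nonzero. For a standard family,
$$K*\nu\le-(|\nu|-|\nu_l|)+c\|k_{ij}\|_\infty|\nu_l|\le-1+c\|k_{ij}\|_\infty|\nu|\le0$$
there, once $c$ is small. Normalizing $\nu$ proves the equivalence with (5.10) and the density bound. Finally, translate $S$ and $K$, and contract both by the same rational factor, to fit them into $[0,\delta]$. □

### 5.4. Proofs

**Proof (Theorems 2 and 4).** Apply Lemma 12 with $\delta=0.001$, to $\Sigma$ for Theorem 2 and to $\Sigma'$ for Theorem 4.

*The densities.* Choose a rational spline $G$ of class $C^{s+1}$ on $\mathbb R$, independent of $\omega$ outside $[0.11,0.111]$, such that for all $\omega\in[0,1]$:

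(a) $G(y)=cK(y-0.11)$ on $[0.109,0.112]$, for a rational constant $c>0$;

(b) $G=0$ on $0.01-S$ and on $[0.12,\infty)$, and $G<0$ at all other points outside $[0.11,0.111]$;

(c) $G\ge G(0)$ and $|G'|\le1/2$ on $[0,\infty)$;

(d) $0<G'\le1$ on $(-\infty,0)$, and $G'=1$ on $(-\infty,-0.01]$.

To obtain $G$, first satisfy (a) and (b) on $[0,\infty)$ with $c=1$, making $G$ constant and minimal near $0$. Then multiply by a small constant and extend to the left.

Put $\psi(y)=1+G'(y-1/2)$ on $[0,0.8]$. Extend it as a nonincreasing rational spline of class $C^s$ which vanishes from $0.9$ on, and put $\psi=0$ on $(-\infty,0)$. Thus $\psi=2$ on $[0,0.49]$, $1/2\le\psi\le2$ on $[0,0.8]$, and $\psi\le1$ on $[0.62,\infty)$.

The integral of $\psi$ is rational and independent of $\omega$. So $\psi/\int\psi$ has the form (2.2), with $\phi_0,\phi_1$ satisfying (H₂). Write $U=u^\mu\int\psi$. By (2.1), $U$ is absolutely continuous and
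$$U'(d)=\int\psi(d-r)\,du(r)\quad\text{a.e.}$$

*A lower bound.* Let $u\in\mathcal U$. Let $w_1,w_2,w_3$ be the masses of $|du|$ on $[-\frac12,-\frac14]$, $[-\frac14,0]$ and $[0,\frac12]$. Table 1 gives
$$w_1\ge0.3,\qquad w_2\ge0.1,\qquad w_1+w_2\ge0.7,\qquad w_3\le0.4.$$
Let $\pi$ be the restriction of $du/w_1$ to the first interval, translated to $[0,\frac14]$. It is an atomless probability measure. For $d\in[0,0.24]$, put $x=1+G'*\pi(d)$, which lies in $[0,2]$. The part of $du$ on $[-1,-\frac12]$ contributes a nonnegative amount to $U'(d)$, and the part on $[\frac12,1]$ contributes nothing. Hence
$$U'(d)\ge w_1x+2w_2-2w_3\ge0.6x+0.2-0.8=0.6\,G'*\pi(d).\tag{5.13}$$

*A low optimal decision implies (5.10).* Suppose that $d\in M(u)$ and $d\le0.1$. Integrating (5.13),
$$0\ge U(t)-U(d)\ge0.6\,\big(G*\pi(t)-G*\pi(d)\big),\qquad d\le t\le0.24.\tag{5.14}$$
For $y\le0.1$ we have $G(y+0.12)\ge G(y)$, with equality only if $y\in0.01-S$. This follows from (b) when $y\ge0$, and from (c) and (d) when $y<0$.

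Take $t=d+0.12$ in (5.14). It follows that $d+0.12$ is also optimal, and that $d-r\in0.01-S$ for $\pi$-almost all $r$. So $G*\pi(d)=0$, and the translate $\nu$ of $\pi$ by $0.01-d$ is carried by $S$.

Now (5.14) gives $G*\nu\le0$ on $[0.01,0.15]$. By (a), $K*\nu\le0$ on $[0,0.002]$. Elsewhere $K*\nu=-1$. Thus (5.10) holds.

*The converse.* Let $\nu$ satisfy (5.10). Define $u$ by $u(-1)=0$, letting $du$ be the sum of four measures:

- mass $0.3$, uniform on $[-1,-0.9]$;
- $0.6$ times the translate of $\nu$ by $-\frac12$;
- mass $0.1$, uniform on $[-\frac14,0]$;
- mass $-0.4$, uniform on $[0,0.001]$.

The values of $u$ at the $r_k$ are $0,\,0.3,\,0.9,\,1,\,0.6,\,0.6$. So $u\in\mathcal U$, and its mode is unique. In the case of $\Sigma'$, its slopes are bounded by a constant $B_0$.

By (a), (b) and (5.10), $G*\nu\le0$ everywhere and $G*\nu(0.01)=0$. For this $u$ we have $\pi=\nu$, and (5.13) is an equality on $[0.001,0.24]$. Integrating it on either side of $0.01$ shows that $0.01$ maximizes $U$ on $[0,0.24]$.

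On $[0.24,0.49]$, we have $U'\le0.6+0.2-0.8=0$. On $[0.49,1]$, only the last two parts of $du$ contribute. There $U'\le0$, because $\psi(y')\le4\psi(y)$ whenever $0\le y\le y'$. Hence $0.01\in M(u)$.

Lemmas 11 and 12 now give both theorems. □

**Proof (Proposition 5).** For $t\in[0,1]$, put
$$\Delta(t)=\min_{u\in\mathcal U_B}\Big(\max_{[0,1]}u^\mu-\max_{[0,t]}u^\mu\Big).$$
By compactness, this minimum and the infimum defining $d^-_{\mathcal U_B}$ are attained. So $\Delta(t)>0$ if and only if $t<d^-_{\mathcal U_B}$.

Consider grids of mesh $1/j$ which contain the $r_k$. Define $\Delta_j$ by restricting $u$ to be piecewise linear on the grid. Linear interpolation preserves $\mathcal U_B$ and changes $u$ by at most $B/j$, so $\Delta\le\Delta_j\le\Delta+2B/j$. Thus $t<d^-_{\mathcal U_B}$ if and only if $\Delta_j(t)>2B/j$ for some $j$.

For given $j$ and rational $t$, the last inequality is decidable by (F₃). Test all pairs $(j,t)$ in turn, and report the largest successful $t$ so far, or $0$ if there is none. □

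**Proof (Theorem 6).** Take an integer $L\ge\max(60,30/\varepsilon)$ and measure lengths in units of $1/L$, so that decisions lie in $[0,L]$. The table prescribes the values $0,0,1,1,0,0$ at the points $-L,-11,-10,0,1,L$.

The members of $\mathcal U$ are the functions $u(r)=\Pr(-a\le r\le b)$, where $a\in[10,11]$ and $b\in[0,1]$ are independent random variables without atoms. Therefore $u^\mu(d)=E\,\mu([d-b,d+a])$. Let $\pi$ be the distribution of $11-a$.

Apply Lemma 12 with $\delta=1$. Choose a rational spline $\psi_0$ of class $C^s$ with $0\le\psi_0\le1$, equal to $1$ on $[1,18]$ and to $0$ outside $[0,19]$. Choose rational splines $G_1,G_2$ of class $C^{s+1}$, zero on $(-\infty,10]$ and constant on $[17,\infty)$, with $|G_i|\le1/2$ and $|G_i'|\le1/2$, as follows:

- on $(10,\infty)$, $G_1$ vanishes on $14-S$ and is negative elsewhere;
- $G_2=0$ on $(-\infty,13]$, $G_2\le0$ on $[13,14]$, and $G_2(y)=cK(y-15)$ for $y\ge14$, with $c>0$ small.

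Only the last piece depends on $\omega$. Let $\mu$ have density proportional to
$$(\psi_0+G_1')(y)+(\psi_0+G_2')(y-L+19).$$
This is again of the form (2.2). Put
$$U_i(d)=E\int_{d-b}^{d+a}(\psi_0+G_i')-E(a+b).$$
Up to one increasing affine transformation, $u^\mu(d)$ equals $U_1(d)$ on $[0,20]$, equals $U_2(d-L+19)$ on $[L-30,L]$, and equals $-E(a+b)$ in between.

We have
$$U_i(d)=E\Big[G_i(d+a)-G_i(d-b)-\int_{d-b}^{d+a}(1-\psi_0)\Big]\le G_i*\pi(d+11),\tag{5.15}$$
with equality for $d\in[2,7]$. Indeed, either $d-b\le10$ and $G_i(d-b)=0$, or $d+a>20$ and the inner integral is at least $1$. In particular, $U_1\le0$ and $U_2(2)=0$. So all optimal decisions lie in $[0,20]\cup[L-30,L]$.

If some $d\le20$ is optimal, then $U_1(d)=0$ and $U_2\le0$ on $[2,7]$. By (5.15), the first fact makes $\pi$ a translate of a measure on $S$. The second gives $K*\pi\le0$ on $[0,2]$, and $K*\pi=-1$ elsewhere. Hence (5.10) holds. When (5.10) fails, the range thus has length at most $30$.

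Conversely, let $\nu$ satisfy (5.10). Take $\pi=\nu$ and $b$ uniform, which gives uniformly bounded slopes in the case of $\Sigma'$. Then $G_2*\nu\le0$ everywhere, so $U_2\le0$. Also $U_1(3)=0$. Both $3$ and $L-17$ are optimal, and the range has length at least $L-20$. Divide by $L$ and apply Lemmas 11 and 12. □

**Proof (Proposition 7).** Put $\Gamma(t,d)=\sup_{u\in\mathcal U}(u^\mu(t)-u^\mu(d))$ and $h(r)=\Phi(t-r)-\Phi(d-r)$. The measure $du$ has constant sign on each interval $[r_k,r_{k+1}]$. By (2.1) and the mean value theorem,
$$u^\mu(t)-u^\mu(d)=\sum_k\big(u(r_{k+1})-u(r_k)\big)h(x_k)\qquad\text{for some }x_k\in[r_k,r_{k+1}].$$
Conversely, every such sum with admissible values $u(r_k)$ is approached by concentrating $du$ near the $x_k$.

So $\Gamma(t,d)$ is the maximum of an explicit piecewise polynomial function over a rational polytope. A decision $d$ is dominated if and only if $\Gamma(d,t)\le0<\Gamma(t,d)$ for some $t$. The result follows from (F₃). □

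## 6. Discussion

For any single piecewise polynomial utility function with rational data, the problem of Example 1 can be solved exactly. The same is true of each discretized class and of the nondominated set. Nevertheless, the range of the Bayes actions over the full class cannot always be obtained, even as a limit. Two effects combine. Optimality against a continuum of decisions can enforce an infinite computation, which gives Theorem 4. The continuity of $u$, when no slope bound is imposed, can further require an event of that computation to occur infinitely often, which gives Theorem 2.

These are worst-case results. The two densities have a fixed but very large number of pieces, and the low decisions are optimal only through exact ties. The theorems do not question the numerical example of [3], where $\mu$ is a beta distribution. They show that a convergence theorem for the range needs hypotheses beyond (H₁), (H₂) and any fixed order of smoothness. Our densities are neither histograms nor designed to be unimodal, and we leave those two cases open.
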